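# A Short Analysis of the Strategy-wise Bonus in Offline Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cui and Du showed that, under unilateral coverage, an approximate Nash equilibrium of a general-sum Markov game can be learned offline with an error that depends on $\sum_j A_j$ in place of $\prod_j A_j$, where $A_j$ is the number of actions of player $j$. We give a short, self-contained proof of their theorem, for their algorithm, with their constants, and for an arbitrary strategy class. The proof consists of one application of Hoeffding's inequality, one telescoping identity and one application of Cauchy–Schwarz. It uses no convexity or modulus of continuity of the bonus, no fine net of value functions, and no estimate of the covering number. The same three steps prove their zero-sum theorem. They also show that a smaller bonus suffices, which improves the factor $S^2\sum_jA_j$ in the general-sum sample complexity to $S(S+\sum_jA_j)$, where $S$ is the number of states.

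## 1 Introduction

In offline multi-agent reinforcement learning (MARL), the learner receives a fixed log of play from an unknown Markov game and must return a strategy close to a Nash equilibrium (NE). Certifying an equilibrium requires knowing what each player would gain by deviating. The log must therefore cover an equilibrium together with its unilateral deviations (Cui and Du, 2022a; Zhong et al., 2022).

The statistical difficulty is that a mixed strategy can spread over exponentially many joint actions. Cui and Du (2022b) addressed this by attaching a confidence interval to each mixed strategy as a whole. Their main result, Theorem 3 of that paper, bounds the equilibrium gap of the resulting algorithm in multi-player general-sum games. Its proof passes through fifteen lemmas, including a Hessian computation and approximation arguments for strategies, value functions and the bonus. This suggests a question:

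> *How much of this analysis does the guarantee need?*

We show that three short lemmas suffice. The main theorem appears below as Theorem 2. Its complete proof is Appendix A together with Appendix C.1.

### 1.1 Main Novelties and Contributions

**1. A short proof at full strength.** We keep the algorithm, the bonus, the strategy class and the constant in the bound. The two proofs compare as follows.

| Task | Cui and Du (2022b) | This paper |
|---|---|---|
| Best responses | Three lemmas: a Hessian computation, convexity of the bonus, and an induction over optimistic values | Not needed, since the true Bellman backup is linear |
| Uniform concentration | Five lemmas: Hoeffding's inequality, nets of strategies and values, two perturbation bounds, and the entropy of the simplex | Lemma 1 |
| From one step to the gap | Four lemmas: an induction for the confidence bounds and three gap and error bounds | Lemma 2, a single identity |
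| Coverage | Three lemmas | Lemma 3, the same calculation |

The new proof also closes a gap. The original concentration event is stated for strategies in the class $\Pi$, but is then applied to unilateral deviations, which may leave $\Pi$. Our event includes the deviations that the algorithm evaluates.

**2. One analysis for both settings.** The same lemmas prove the zero-sum guarantee, which originally had a separate proof.

**3. Better dependence on the number of states.** The original bonus pays for the product of $S$ and the logarithmic covering number. We show that their sum is enough (Corollary 1).

### 1.2 Technical Overview of the Proof

We need a bound of the form $|\xi(p,V)|\le c\|p\|+\text{(small term)}$, uniformly over mixed actions $p$ and value functions $V$. Here $\xi$ is an estimation error and $\|p\|$ is the seminorm in the bonus. Three observations shorten the argument.

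*Round to the point of least norm.* Rounding $p$ to the center of a covering ball perturbs both sides of the inequality. The perturbation on the right is multiplied by $c$, which itself grows with the size of the cover. Controlling it takes a continuity estimate and an entropy bound. We instead round $p$ to the point of its cell where the seminorm is smallest. This point depends only on the visit counts, so Hoeffding's inequality applies to it, and rounding can only decrease the right side.

*Test only vertices.* The error is affine in $V$, so the $2^S$ vertices of a cube control all value functions with no approximation error.

*Average on the true side.* An optimistic value that dominates the true backup for each pure action also dominates it for each mixture. We therefore never need to maximize the nonlinear bonus over mixed deviations.

### 1.3 Related Work

**Offline Multi-agent RL.** The algorithms, the strategy-wise bonus, the surrogate objective and Theorems 1–3 below are due to Cui and Du (2022b). So are the weighted use of Hoeffding's inequality and the calculation in Lemma 3. The closest later work is by Zhang, Bai and Jiang (2023). They bound the gap by widths of value intervals over a policy class extended to include deviations, and we use the same viewpoint. Their algorithm differs: it uses Bellman-consistent version spaces in discounted games, and an importance-sampling variant recovers the tabular rate up to minor differences. For discounted zero-sum games, Yan et al. (2022) obtain the minimax rate with Bernstein-type point-wise penalties. Chen and Zhang (2026) and Chen et al. (2026) study algorithms that replace pessimism by KL regularization.

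**Single-agent RL and Concentration.** Lemma 2 is a standard value-difference identity (see Cai et al., 2020). Combining it with a two-sided bound on Bellman residuals follows Jin, Yang and Wang (2021). The reduction to the vertices of a cube is the device behind the $\ell_1$ deviation bound of Weissman et al. (2003). We prove each of these steps in the form we need. The only results we quote are Hoeffding's inequality and, for Theorem 3, the Chernoff bound.

## 2 Preliminaries

**Notations.** We identify an action with the point mass on it and write $\otimes$ for products of distributions. The map $\operatorname{proj}_h$ is the projection of $\mathbb R$ onto $[0,H-h+1]$. Logarithms are natural, and $\delta\in(0,1)$.

**Multi-player General-sum Markov Game.** The game has $m$ players, horizon $H$, a set $\mathcal S$ of $S$ states and a fixed initial state $s_1$. Player $j$ has $A_j$ actions. At step $h$, the joint action $\mathbf a$ in state $s$ yields a random reward vector in $[0,1]^m$ with means $r_{h,j}(s,\mathbf a)$, and a next state with law $P_h(s,\mathbf a)$.

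A strategy $\pi$ specifies a product distribution $\pi_h^s=\bigotimes_j\pi_{h,j}^s$ for each $(h,s)$. Let $d_h^\pi$ be the law of $(s_h,\mathbf a_h)$ under $\pi$, and let $V_j^\pi$ be the expected total reward of player $j$ from $s_1$. Set
$$V_j^{*,\pi_{-j}}=\max_{\pi_j'}V_j^{\pi_j',\pi_{-j}},\qquad \operatorname{Gap}(\pi)=\sum_{j=1}^m\big(V_j^{*,\pi_{-j}}-V_j^\pi\big)\in[0,mH].$$

**Two-player Zero-sum Markov Game.** Here $m=2$ and there is a single reward in $[0,1]$, which player 1 maximizes and player 2 minimizes. We use this reward for both values of $j$ and drop that index from rewards and values. For $\pi=(\mu,\nu)$, put $V^{*,\nu}=\max_{\mu'}V^{\mu',\nu}$ and $V^{\mu,*}=\min_{\nu'}V^{\mu,\nu'}$. Then $\operatorname{Gap}(\pi)=V^{*,\nu}-V^{\mu,*}\in[0,H]$.

**Offline Markov Game.** The dataset consists of independent tuples $(s_h^k,\mathbf a_h^k,\mathbf r_h^k,y_h^k)$ for $h\in[H]$ and $k\in[n]$. Given $(s_h^k,\mathbf a_h^k)$, the reward $\mathbf r_h^k$ and the next state $y_h^k$ have the laws prescribed by the game.

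Let $n_h(s,\mathbf a)$ count the step-$h$ tuples at $(s,\mathbf a)$, and let $\mathcal K_h(s)=\{\mathbf a:n_h(s,\mathbf a)>0\}$. We write $\widehat r_{h,j}(s,\mathbf a)$ and $\widehat P_h(s,\mathbf a)$ for the empirical mean reward and next-state distribution. Both are zero when $\mathbf a\notin\mathcal K_h(s)$.

**Pre-specified Strategy Class.** The learner is given a fixed class $\Pi$ of strategies, which need not contain an NE. Put $\Pi_{h,j}(s)=\{\pi_{h,j}^s:\pi\in\Pi\}$.

**Definition 1.** Fix $0<\epsilon\le 1/(mHn)$ and, for each $(h,j,s)$, a finite $\epsilon$-cover $\mathcal C_{h,j}(s)$ of $\Pi_{h,j}(s)$ in the $\ell_1$ norm. The covering number is
$$\mathcal N=\sum_{h,s}\prod_j|\mathcal C_{h,j}(s)|.$$
This includes the choice $\epsilon=1/(mH^2n^2\sum_jA_j)$ made by Cui and Du.

**Definition 2.** A *unilateral strategy* of $\pi$ is any strategy of the form $(\pi_j',\pi_{-j})$, including $\pi$ itself. With $0/0=0$, the empirical unilateral coefficient is
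$$\widehat C(\pi)=\sup_{\sigma,h,s,\mathbf a}\frac{d_h^\sigma(s,\mathbf a)}{n_h(s,\mathbf a)/n}\in[1,\infty],$$
where $\sigma$ ranges over the unilateral strategies of $\pi$. If the pairs $(s_h^k,\mathbf a_h^k)$ have law $d_h$, the population coefficient $C(\pi)$ is defined in the same way with denominator $d_h(s,\mathbf a)$.

**Strategy-wise Bonus and Backups.** Fix parameters $\beta>0$ and $\gamma\ge4/n$. For a distribution $p$ on joint actions, define a seminorm, the bonus and the unobserved mass:
$$\|p\|_{h,s}=\sqrt{\sum_{\mathbf a\in\mathcal K_h(s)}\frac{p(\mathbf a)^2}{n_h(s,\mathbf a)}},\qquad b_h(s,p)=H\beta\|p\|_{h,s}+\gamma,\qquad u_h(s,p)=\sum_{\mathbf a\notin\mathcal K_h(s)}p(\mathbf a).$$
For $V:\mathcal S\to\mathbb R$, the true and empirical backups are
$$T_{h,j}(s,p,V)=\mathbb E_{\mathbf a\sim p}\big[r_{h,j}(s,\mathbf a)+\langle P_h(s,\mathbf a),V\rangle\big],$$
$$\widehat T_{h,j}(s,p,V)=\mathbb E_{\mathbf a\sim p}\big[\widehat r_{h,j}(s,\mathbf a)+\langle \widehat P_h(s,\mathbf a),V\rangle\big].$$
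With arguments suppressed, the pessimistic and optimistic backups are
$$\underline T=\operatorname{proj}_h(\widehat T-b),\qquad \overline T=\operatorname{proj}_h(\widehat T+Hu+b).$$
Our bounds are expressed through
$$\rho(\pi)=H\beta\sqrt{S\widehat C(\pi)/n}.$$

## 3 Offline Two-player Zero-sum Markov Game

The algorithm SBMM of Cui and Du starts from $\underline V_{H+1}=\overline V_{H+1}=0$ and proceeds backward in $h$. At each state $s$ it performs two updates, using only the step-$h$ tuples and the values from step $h+1$.

- It chooses $\underline\mu_h^s\in\Pi_{h,1}(s)$ maximizing $x\mapsto\min_{a_2}(\widehat T_h-b_h)(s,x\otimes a_2,\underline V_{h+1})$ to within $\epsilon_{\rm opt}$. It sets $\underline V_h(s)=\min_{a_2}\underline T_h(s,\underline\mu_h^s\otimes a_2,\underline V_{h+1})$.
- It chooses $\overline\nu_h^s\in\Pi_{h,2}(s)$ minimizing $x\mapsto\max_{a_1}(\widehat T_h+Hu_h+b_h)(s,a_1\otimes x,\overline V_{h+1})$ to within $\epsilon_{\rm opt}$. It sets $\overline V_h(s)=\max_{a_1}\overline T_h(s,a_1\otimes\overline\nu_h^s,\overline V_{h+1})$.

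The output is $\pi^{\rm out}=(\underline\mu,\overline\nu)$.

### 3.1 Sample Complexity Guarantees for SBMM

We first state a bound for arbitrary bonus parameters. The proofs are in Appendix B.

**Proposition 1.** *With probability at least $1-8\mathcal N(A_1+A_2)e^{-\beta^2/2}$, for all $\pi\in\Pi$,*
$$\operatorname{Gap}(\pi^{\rm out})\le\operatorname{Gap}(\pi)+3H\big(\rho(\pi)+\gamma\big)+2H\epsilon_{\rm opt}.$$

Substituting the original parameters gives the original guarantee.

**Theorem 1** (Cui and Du, 2022b, Theorem 1). *Let $\mathcal N\ge2$, $\iota=32\log(2A_1A_2SHn/\delta)$, $\beta=\sqrt{\iota\log\mathcal N}$ and $\gamma=\sqrt\iota/n$. With probability at least $1-\delta$, for all $\pi\in\Pi$,*
$$\operatorname{Gap}(\pi^{\rm out})\le\operatorname{Gap}(\pi)+4H^2\sqrt{S\widehat C(\pi)\log(\mathcal N)\,\iota/n}+2H\epsilon_{\rm opt}.$$

## 4 Offline Multi-player General-sum Markov Game

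For each $\pi\in\Pi$ and each player $j$, the algorithm SBSM of Cui and Du computes a pessimistic value and an optimistic best-response value. Both vanish at step $H+1$, and
$$\underline V_{h,j}^\pi(s)=\underline T_{h,j}\big(s,\pi_h^s,\underline V_{h+1,j}^\pi\big),\qquad 
\overline V_{h,j}^{*,\pi_{-j}}(s)=\max_{a_j}\overline T_{h,j}\big(s,a_j\otimes\pi_{h,-j}^s,\overline V_{h+1,j}^{*,\pi_{-j}}\big).\tag{1}$$
The output $\pi^{\rm out}$ is a minimizer over $\Pi$ of the surrogate
$$G(\pi)=\sum_{j=1}^m\Big(\overline V_{1,j}^{*,\pi_{-j}}(s_1)-\underline V_{1,j}^\pi(s_1)\Big).$$

### 4.1 Sample Complexity Guarantees for SBSM

Again we begin with arbitrary bonus parameters. The proofs are in Appendix C.

**Proposition 2.** *With probability at least $1-2^{S+2}\mathcal N\big(\sum_jA_j\big)e^{-\beta^2/2}$, for all $\pi\in\Pi$,*
$$\operatorname{Gap}(\pi^{\rm out})\le\operatorname{Gap}(\pi)+3mH\big(\rho(\pi)+\gamma\big).$$

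The main theorem follows by substitution.

**Theorem 2** (Cui and Du, 2022b, Theorem 3). *Let $\mathcal N\ge2$, $\iota=32\log(16mSHn\prod_jA_j/\delta)$, $\beta=\sqrt{S\iota\log\mathcal N}$ and $\gamma=\sqrt\iota/n$. With probability at least $1-\delta$, for all $\pi\in\Pi$,*
$$\operatorname{Gap}(\pi^{\rm out})\le\operatorname{Gap}(\pi)+4mH^2S\sqrt{\widehat C(\pi)\log(\mathcal N)\,\iota/n}.$$

The condition $\mathcal N\ge2$ is implicit in the original statements, and it is automatic unless $S=H=1$. It cannot be dropped, because for $\mathcal N=1$ the bound says that the output is exactly optimal in $\Pi$. To see that this fails, take one player, two observed Bernoulli arms with means $\frac12\pm\eta$, and two distinct strategies in a single $\epsilon$-ball. As $\eta\to0$ with $n$ fixed, no algorithm selects the better strategy with probability above $\frac12+o(1)$ for both orderings of the arms.

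Proposition 2 also permits a smaller bonus, with no condition on $\mathcal N$.

**Corollary 1.** *Let $\beta^2=2\log(2^{S+2}\mathcal N\sum_jA_j/\delta)$ and $\gamma=4/n$. With probability at least $1-\delta$, for all $\pi\in\Pi$,*
$$\operatorname{Gap}(\pi^{\rm out})\le\operatorname{Gap}(\pi)+O\Big(mH^2\sqrt{S\big(S+\log(\mathcal N\textstyle\sum_jA_j/\delta)\big)\widehat C(\pi)/n}\Big).$$
*If $\Pi$ contains all strategies, the covers can be chosen so that, for any NE $\pi^*$, the right side at $\pi=\pi^*$ is $\widetilde O\big(mH^2\sqrt{S(S+\sum_jA_j)\widehat C(\pi^*)/n}\big)$.*

Finally, the bounds transfer to the population coefficient.

**Theorem 3.** *Suppose the pairs $(s_h^k,\mathbf a_h^k)$ have law $d_h$, and let $p_{\min}$ be the least positive value of $d_h(s,\mathbf a)$ over all $h,s,\mathbf a$. If $n\ge8\log(SH\prod_jA_j/\delta)/p_{\min}$, then Theorems 1 and 2 hold with $2C(\pi)$ in place of $\widehat C(\pi)$.*

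This contains Theorem 4 and the second part of Theorem 2 of Cui and Du (2022b).

## 5 Conclusion

The guarantees for the strategy-wise bonus follow from a one-step confidence bound summed along a trajectory. Convexity of the bonus matters for implementing SBMM efficiently, but the statistical analysis does not need it. We have not revisited that implementation, nor the zero-sum population bounds that hold without a lower bound on $n$. One question left open is whether the remaining $S^2$ term in Corollary 1 is necessary.

## Appendix A. Technical Lemmas

We use the inequality of Hoeffding (1963) in the following form. If the $Z_k$ are independent and $Z_k$ lies in an interval of length $c_k$, then for $t>0$,
$$\mathbb P\Big(\big|\textstyle\sum_k(Z_k-\mathbb EZ_k)\big|>t\sqrt{\sum_kc_k^2}\Big)\le2e^{-2t^2}.$$

Define the one-step width and its total along a strategy $\sigma$:
$$w_h(s,p)=\tfrac32b_h(s,p)+Hu_h(s,p),\qquad U(\sigma)=\mathbb E_\sigma\sum_{h=1}^Hw_h(s_h,\sigma_h^{s_h}).$$
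Call $p=\bigotimes_ip_i$ *admissible* for $(h,s,j)$ if $p_i\in\Pi_{h,i}(s)$ for all $i$, except that $p_j$ may instead be a point mass.

**Lemma 1.** *For each $h$, let $\mathcal V_h$ be a list of $M$ functions $\mathcal S\to[0,H-h]$ that is independent of the step-$h$ tuples. With probability at least $1-4M\mathcal N(\sum_jA_j)e^{-\beta^2/2}$, for all $(h,s,j)$, all admissible $p$ and all $V$ in the convex hull of $\mathcal V_h$, the backups at $(s,p,V)$ satisfy*
$$T-w\le\underline T\le T\le\overline T\le T+w.\tag{2}$$

*Proof.* Fix $(h,s,j)$. Condition on $\mathcal V_h$ and on the pairs $(s_h^k,\mathbf a_h^k)_{k\le n}$. This fixes the step-$h$ counts, and hence the seminorm $\|\cdot\|=\|\cdot\|_{h,s}$. The error on the observed actions is
$$\xi(p,V)=\sum_{\mathbf a\in\mathcal K_h(s)}p(\mathbf a)\,\big(\widehat T_{h,j}-T_{h,j}\big)(s,\mathbf a,V).$$
For fixed $p$ and $V$, this is the centered sum of the independent variables
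$$\frac{p(\mathbf a_h^k)}{n_h(s,\mathbf a_h^k)}\big(r_{h,j}^k+V(y_h^k)\big),\qquad k\text{ with }s_h^k=s.$$
Since $r_{h,j}^k+V(y_h^k)\in[0,H]$, Hoeffding's inequality applies with $\sum_kc_k^2=H^2\|p\|^2$. Thus, except with probability $2e^{-\beta^2/2}$,
$$|\xi(p,V)|\le\tfrac12H\beta\|p\|.\tag{3}$$

For each player $i$, choose a closed $\ell_1$ ball of radius $\epsilon$ centered in $\mathcal C_{h,i}(s)$. For $i=j$, a single point mass may be chosen instead. The product distributions whose factors lie in the chosen sets form a *cell*. The cells are compact and cover the admissible distributions. Their number is at most
$$\big(|\mathcal C_{h,j}(s)|+A_j\big)\prod_{i\ne j}|\mathcal C_{h,i}(s)|\le2A_j\prod_i|\mathcal C_{h,i}(s)|.$$
Changing one factor at a time shows that a cell has $\ell_1$ diameter at most $2m\epsilon\le2/(Hn)$.

In each nonempty cell, pick a point $q$ that minimizes $\|q\|$. A union bound over $(h,s,j)$, these points and $V\in\mathcal V_h$ shows that (3) holds for all of them with the stated probability. Since $\xi$ is affine in $V$, it then holds on the convex hull of $\mathcal V_h$. For any $p$ in the cell of $q$,
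$$|\xi(p,V)|\le|\xi(q,V)|+H\|p-q\|_1\le\tfrac12H\beta\|q\|+\tfrac2n\le\tfrac12b_h(s,p),$$
because $\|q\|\le\|p\|$ and $\gamma\ge4/n$.

Finally, $T=\widehat T-\xi+z$, where $z\in[0,Hu]$ is the contribution of the unobserved actions. Therefore
$$T-w\le\widehat T-b\le T\le\widehat T+Hu+b\le T+w.$$
As $T\in[0,H-h+1]$, the map $\operatorname{proj}_h$ moves each estimate toward $T$ without crossing it. This gives (2). ∎

**Lemma 2.** *For any strategy $\sigma$, player $j$ and functions $W_1,\dots,W_{H+1}$ on $\mathcal S$ with $W_{H+1}=0$,*
$$W_1(s_1)-V_j^\sigma=\mathbb E_\sigma\sum_{h=1}^H\big[W_h(s_h)-T_{h,j}(s_h,\sigma_h^{s_h},W_{h+1})\big].$$

*Proof.* The $h$-th term has the same expectation as $W_h(s_h)-W_{h+1}(s_{h+1})-r_{h,j}(s_h,\mathbf a_h)$. Sum over $h$. ∎

**Lemma 3.** *(a) Every unilateral strategy $\sigma$ of $\pi$ satisfies $U(\sigma)\le\frac32H(\rho(\pi)+\gamma)$.*

*(b) If $\gamma=\sqrt\iota/n$ and $\beta^2\ge\iota/2$ for some $\iota\ge4$, then $\min\{1,3(\rho(\pi)+\gamma)\}\le4\rho(\pi)$.*

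*Proof.* We may assume that $\widehat C=\widehat C(\pi)$ is finite.

(a) By definition, $d_h^\sigma(s,\mathbf a)\le\widehat C\,n_h(s,\mathbf a)/n$. Hence $\mathbb E_\sigma u_h(s_h,\sigma_h^{s_h})=0$, and
$$\mathbb E_\sigma\|\sigma_h^{s_h}\|_{h,s_h}=\sum_s\sqrt{\sum_{\mathbf a\in\mathcal K_h(s)}\frac{d_h^\sigma(s,\mathbf a)^2}{n_h(s,\mathbf a)}}\le\sum_s\sqrt{\frac{\widehat C}{n}\sum_{\mathbf a}d_h^\sigma(s,\mathbf a)}\le\sqrt{\frac{S\widehat C}{n}},$$
where the last step is Cauchy–Schwarz. Each step therefore contributes at most $\frac32(\rho(\pi)+\gamma)$ to $U(\sigma)$.

(b) We have $\rho(\pi)^2\ge\beta^2/n\ge\iota/(2n)\ge\gamma$. So either $4\rho(\pi)\ge1$ or $\gamma\le\rho(\pi)/4$, and the claim holds in both cases. ∎

## Appendix B. Proofs in Section 3

*Proof of Proposition 1.* The functions $\underline V_{h+1}$ and $\overline V_{h+1}$ are computed from tuples at steps after $h$. We may therefore apply Lemma 1 with $\mathcal V_h=(\underline V_{h+1},\overline V_{h+1})$ and $M=2$. Work on its event, and fix $\pi=(\mu,\nu)\in\Pi$.

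By (2), $\underline V_h(s)\le T_h(s,\underline\mu_h^s\otimes a_2,\underline V_{h+1})$ for every $a_2$. By linearity, this holds for every mixture of the $a_2$. Lemma 2 then gives $\underline V_1(s_1)\le V^{\underline\mu,*}$.

Since $\operatorname{proj}_h$ is monotone and 1-Lipschitz, the choice of $\underline\mu_h^s$ ensures
$$\underline V_h(s)\ge\min_{a_2}\underline T_h(s,\mu_h^s\otimes a_2,\underline V_{h+1})-\epsilon_{\rm opt}.$$
Let $\nu'$ play a minimizing action at each $(h,s)$. Apply (2) and Lemma 2 along $(\mu,\nu')$, and use $V^{\mu,\nu'}\ge V^{\mu,*}$. We obtain
$$V^{\underline\mu,*}\ge\underline V_1(s_1)\ge V^{\mu,*}-U(\mu,\nu')-H\epsilon_{\rm opt}.$$
Now let $\mu'$ play an action maximizing $\overline T_h(s,a_1\otimes\nu_h^s,\overline V_{h+1})$. The same two steps, with the upper half of (2), give
$$V^{*,\overline\nu}\le\overline V_1(s_1)\le V^{*,\nu}+U(\mu',\nu)+H\epsilon_{\rm opt}.$$
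Subtract the first chain from the second and apply Lemma 3(a). ∎

*Proof of Theorem 1.* Put $x=\log\mathcal N$ and $\lambda=\iota/32$. Both are at least $\log2>\frac12$, so $\gamma\ge4/n$ and $\beta^2\ge\iota/2$. Since $8(A_1+A_2)/\delta\le8e^\lambda\le e^{4\lambda}$,
$$\log\big(8\mathcal N(A_1+A_2)/\delta\big)\le x+4\lambda\le10x\lambda,\qquad\text{while}\qquad\beta^2/2=16x\lambda.$$
Proposition 1 therefore fails with probability at most $\delta e^{-6(\log2)^2}\le\delta/12$. Gaps lie in $[0,H]$, so its term $3H(\rho(\pi)+\gamma)$ can be capped at $H$. By Lemma 3(b), the capped term is at most $4H\rho(\pi)$, which is the stated bound. ∎

## Appendix C. Proofs in Section 4

### C.1 Dataset-dependent Bound

*Proof of Proposition 2.* Apply Lemma 1 with $\mathcal V_h=\{0,H-h\}^{\mathcal S}$ and $M=2^S$. On its event, (2) holds for every $V:\mathcal S\to[0,H-h]$, and hence for every backup in (1). Fix $\pi\in\Pi$ and a player $j$.

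For the pessimistic value, (2) and Lemma 2 along $\pi$ give
$$V_j^\pi-U(\pi)\le\underline V_{1,j}^\pi(s_1)\le V_j^\pi.\tag{4}$$

For the optimistic value, write $W_h=\overline V_{h,j}^{*,\pi_{-j}}$ and consider the residual
$$W_h(s)-T_{h,j}(s,a_j\otimes\pi_{h,-j}^s,W_{h+1}).$$
By (2), it is nonnegative for every $a_j$. By linearity of $T$, it remains nonnegative for every mixture of the $a_j$. For the maximizing action in (1), it is at most $w_h(s,a_j\otimes\pi_{h,-j}^s)$, again by (2).

Let $\sigma^{(j)}$ be the unilateral strategy of $\pi$ in which player $j$ takes these maximizing actions. Lemma 2, first along a true best response and then along $\sigma^{(j)}$, gives
$$V_j^{*,\pi_{-j}}\le W_1(s_1)\le V_j^{\sigma^{(j)}}+U(\sigma^{(j)})\le V_j^{*,\pi_{-j}}+U(\sigma^{(j)}).\tag{5}$$

Subtract (4) from (5), sum over $j$, and apply Lemma 3(a) to the $2m$ width terms. For every $\pi\in\Pi$,
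$$\operatorname{Gap}(\pi)\le G(\pi)\le\operatorname{Gap}(\pi)+3mH\big(\rho(\pi)+\gamma\big).$$
The proposition follows because $\operatorname{Gap}(\pi^{\rm out})\le G(\pi^{\rm out})\le G(\pi)$. ∎

*Proof of Theorem 2.* Put $x=\log\mathcal N>\frac12$ and $\lambda=\iota/32>2$. Then $\gamma\ge4/n$ and $\beta^2\ge\iota/2$. Since $4\sum_jA_j/\delta\le4m\prod_jA_j/\delta\le e^\lambda$,
$$\log\Big(2^{S+2}\mathcal N\sum_jA_j/\delta\Big)\le S+x+\lambda\le4Sx\lambda,\qquad\text{while}\qquad\beta^2/2=16Sx\lambda.$$
Proposition 2 therefore fails with probability at most $\delta e^{-12}\le\delta/12$. Gaps lie in $[0,mH]$, so on its event Lemma 3(b) gives
$$\operatorname{Gap}(\pi^{\rm out})-\operatorname{Gap}(\pi)\le mH\min\{1,3(\rho(\pi)+\gamma)\}\le4mH\rho(\pi)=4mH^2S\sqrt{\widehat C(\pi)\log(\mathcal N)\,\iota/n}.\qquad∎$$

### C.2 Bound with the Smaller Bonus

*Proof of Corollary 1.* With this $\beta$, the failure probability in Proposition 2 equals $\delta$. Also $\beta\ge1$, so $\gamma\le4\rho(\pi)$. This proves the first bound.

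For the second, take $\epsilon=1/(mHn)$. Rounding each coordinate down to a multiple of $\epsilon/A_j$ gives an $\epsilon$-cover of the simplex of player $j$ with at most $(1+A_j/\epsilon)^{A_j}$ points. Hence $\log\mathcal N=\widetilde O(\sum_jA_j)$. Finally, $\operatorname{Gap}(\pi^*)=0$. ∎

### C.3 Dataset-independent Bound

*Proof of Theorem 3.* Let $K=SH\prod_jA_j$. If $K=1$, every gap is zero, so assume $K\ge2$. The Chernoff bound (Mitzenmacher and Upfal, 2005, Theorem 4.5) states that a binomial variable $X$ satisfies
$$\mathbb P(X\le\mathbb EX/2)\le(2/e)^{\mathbb EX/2},$$
and the right side is at most $e^{-\mathbb EX/7}$. Apply it to each count with $d_h(s,\mathbf a)>0$. Then $n_h(s,\mathbf a)\ge nd_h(s,\mathbf a)/2$ for all $(h,s,\mathbf a)$, except with probability at most
$$K(\delta/K)^{8/7}\le2^{-1/7}\delta\le11\delta/12.$$
On this event, $\widehat C(\pi)\le2C(\pi)$ for all $\pi$. The proofs of Theorems 1 and 2 each used failure probability at most $\delta/12$, so a union bound completes the proof. ∎
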